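# Limits on the measurable dimensionality of neural population codes

Claude

*Autonomous unpublished manuscript*

**The smoothness of a neural code constrains the tail of its eigenspectrum, but an experiment measures only the leading eigenvalues. Here we determined, up to logarithmic factors, how many of them the best possible experiment can reach. We considered codes whose $n$th principal component has variance $O(n^{-\alpha})$, with $\alpha>1$, and bounded kurtosis. The code is recorded from $N$ randomly sampled neurons for $T$ trials, with independent Gaussian noise of fixed variance $\sigma^2$. We proved that, as $N$ and $T$ grow, no experiment can be guaranteed to resolve more than $n_*=\min\{N,\,T,\,(NT^2/\sigma^4)^{1/(2\alpha+1)}\}$ dimensions, times a power of $\log n_*$. This holds even for smooth codes on a known stimulus manifold, with stimuli chosen in closed loop. Cross-validated PCA resolves every dimension $n=o(n_*)$ if about $n_*$ random stimuli are repeated equally often. When noise may be arbitrarily correlated between neurons, the limit becomes $\min\{N,(T/\sigma^2)^{1/\alpha}\}$.**

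## Introduction

Stringer et al. [1] reported that the variance of the $n$th principal component of visual cortical responses falls as $n^{-\alpha}$. They also proved that a smooth code for $d$-dimensional stimuli must have a spectrum decaying faster than $n^{-1-2/d}$. That theorem concerns $n\to\infty$, whereas their power law was fitted over dimensions 11 to 500, using 2,800 images shown twice each. How far could a different analysis, or a different use of the same recording time, extend this range?

Most later work has addressed the analysis. Pospisil and Pillow [2] found that the cross-validated PCA (cvPCA) of ref. [1] can be biased. Using moment estimators of the kind developed by Kong and Valiant [3], they inferred a steeper tail. Other studies have characterized the effects of sampling finitely many neurons and stimuli [4, 5]. These results concern particular estimators.

Limits on all estimators are known in neighbouring settings. Functional data analysis has minimax rates for eigenfunctions of growing index under prescribed sampling designs [6]. It also has a lower bound for eigenvalues on a fixed grid, although that bound does not grow with the index [7]. Strong lower bounds for spectra have been proved for quantum states [8, 9] and linear sketches [10]. To our knowledge, none of these results determines the limit for an experimenter who can trade the number of stimuli against the noise in each response, and can do so adaptively.

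Here we found this limit. Up to logarithmic factors, it is

$$n_*=\min\Big\{N,\;T,\;\big(NT^2/\sigma^4\big)^{1/(2\alpha+1)}\Big\}. \tag{1}$$

## Dimensions resolved by cross-validated PCA

We call a code *regular* if its eigenvalues are $O(n^{-\alpha})$ and its eigenfunctions have bounded fourth moments. An estimate *resolves* dimension $n$ if it finds the $n$th eigenvalue to within $o(n^{-\alpha})$, allowing an error of $o(n)$ in the index (Methods). Noise is independent and Gaussian unless stated otherwise.

Suppose $M$ random stimuli are each shown $R$ times, and the repeats are averaged into a training half and a test half. For regular codes, cvPCA then resolves every dimension much smaller than

$$\min\big\{N,\;M,\;(R^2NM/\sigma^4)^{1/(2\alpha)}\big\} \tag{2}$$

(Theorem 1). The last term is the familiar scale at which a component sinks into the noise spectrum [11]. Unlike the analysis in ref. [1], the proof does not require the sample eigenvectors to converge. Maximizing (2) subject to $MR\le T$ gives (1), with $M$ of order $n_*$.

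## Resolution limit and repeat schedule

An unequal schedule might do better. For example, a few stimuli could be measured very accurately and then compared with many others shown once. We showed that this gains at most logarithmic factors.

Consider a code with Gaussian eigenfunctions and an exact, infinite power law. Beyond $n_*$ times a power of $\log n_*$, replace the eigenvalues by any others that have the same sum and do not exceed the last one retained. After an adjustment of vanishing relative size to the earlier eigenvalues, the responses to random stimuli cannot reveal this replacement under any schedule fixed in advance (Theorem 2). The new tail may terminate, or may eventually decay with any exponent above 1.

For comparison, the same proof limits schedules with two repeats to about $(NT/\sigma^4)^{1/(2\alpha)}$ dimensions. When $N=T$ this is of order $N^{1/\alpha}$, whereas $n_*$ is of the larger order $N^{3/(2\alpha+1)}$.

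## Resolution limit and closed-loop stimulation

An experimenter who knows the coordinates of the stimuli has further options. Responses to nearby stimuli can be pooled, and each stimulus can be chosen in the light of earlier responses. Our main result is that the limit (1) still applies in the worst case.

We constructed two families of smooth, regular codes on a $d$-dimensional torus. For $n$ of order $n_*\log^{70}n_*$, codes in one family follow the power law over a number of dimensions of order $n\log n$. Codes in the other lie in a plane of dimension $O(n)$. No closed-loop experiment distinguishes the families with a non-vanishing advantage over guessing (Theorem 3). If $\alpha>1+2/d$, the mean squared gradients of all these codes are bounded by one constant.

## Resolution limit and noise correlations

The third term of (1) grows with $N$ because independent noise can be averaged over neurons. If noise is independent between trials but may be arbitrarily correlated between neurons, the limit falls to

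$$n_c=\min\big\{N,\;(T/\sigma^2)^{1/\alpha}\big\}.$$

This bound also holds in closed loop, up to logarithmic factors. Ordinary PCA of trial-averaged responses attains it (Theorem 4).

## Discussion

With independent noise, resolving $n$ dimensions of every regular code takes about $n$ or more neurons and about $\max\{n,\ \sigma^2n^{\alpha+1/2}/\sqrt N\}$ trials, ignoring logarithms. In this sense the estimator of ref. [1] is already optimal, and any polynomial improvement must come from the repeat schedule. This is compatible with the biases reported in ref. [2], since our guarantee for cvPCA covers neither correlated noise nor dimensions beyond (2).

The theorems identify exponents. We have not optimized the power of the logarithm, and it is far too large to give numerical bounds for existing recordings. The closed-loop bound is a worst-case statement, and we have not proved it for the Gaussian code of Theorem 2. Finally, the results concern the eigenspectrum. They do not rule out testing smoothness directly, by comparing responses to nearby stimuli.

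## Methods

### Codes

As in ref. [1], a code is a mean response $\phi(c,s)$, together with probability distributions over cells $c$ and stimuli $s$. Its singular value expansion is

$$\phi(c,s)=\sum_a\sqrt{\lambda_a}\,u_a(c)v_a(s),\qquad \lambda_1\ge\lambda_2\ge\dots,$$

with $(u_a)$ and $(v_a)$ orthonormal. Its *planar dimension* is the number of nonzero $\lambda_a$. It is *regular* if $\lambda_a\le Ba^{-\alpha}$, $\mathbb Eu_a^4\le B$ and $\mathbb Ev_a^4\le B$ for all $a$. It is *Gaussian* if the $u_a(c)$ and $v_a(s)$ are independent standard Gaussian variables.

We fix $\alpha>1$, $\sigma>0$, $d\ge1$ and $B$, with $B$ larger than a constant depending only on $\alpha$. Constants $C$ depend only on these four numbers. Limits are taken as $N,T\to\infty$, at any relative rate. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

### Experiments

The $N$ cells are drawn independently, once. A trial with stimulus $s$ returns their mean responses plus independent $\mathcal N(0,\sigma^2)$ noise. There are at most $T$ trials.

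In a *fixed schedule*, $M$ stimuli are drawn independently, and the $j$th is shown a predetermined number $R_j\ge1$ of times. The data are the responses, labelled by $j$.

In a *closed-loop experiment*, each stimulus is any point of the stimulus space, chosen by a possibly randomized function of the preceding trials. The data are the stimuli and the responses. Fixed schedules are a special case.

### Resolving a dimension

An estimate $\hat\lambda$ resolves dimension $n=n(N,T)$ if, for every fixed $\gamma\in(0,1/2)$,

$$\lambda_{n+\lfloor\gamma n\rfloor}-\gamma n^{-\alpha}\;\le\;\hat\lambda\;\le\;\lambda_{n-\lfloor\gamma n\rfloor}+\gamma n^{-\alpha}$$

with probability tending to 1, uniformly over regular codes. For an exact power law this implies $\hat\lambda/\lambda_n\to1$ in probability.

### Standard estimates

We use the following facts about a $p\times q$ standard Gaussian matrix $G$ (ref. [12], Corollary 5.35; ref. [13], Propositions 10.1, 10.3 and 10.4).

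**(G1)** With probability at least $1-2e^{-t^2/2}$, every unit vector $x$ satisfies $\big||Gx|-\sqrt p\big|\le\sqrt q+t$. Hence $\|G^\top G-pI\|\le C(\sqrt{pq}+q)$, both in $L^2$ and with probability tending to 1 as $q\to\infty$.

**(G2)** For fixed $A$, with probability at least $1-e^{-p/2}$, we have $\|GA\|\le2\sqrt p\,\|A\|+\|A\|_F$. By truncation, $q$ may be infinite.

**(G3)** If $p\ge2$, $q\ge p+4$ and $t\ge1$, the pseudoinverse satisfies $\mathbb P\big(\|G^\dagger\|\ge et\sqrt q/(q-p+1)\big)\le t^{-(q-p+1)}$.

# Supplementary Discussion

## 1. Range of validity of cvPCA

We first treat the sampling of cells and stimuli, and then add noise. Let $\Phi$ be the $N\times M$ matrix of mean responses to $M$ random stimuli.

**Lemma 1.** *Let $n=o(\min\{N,M\})$, and let $E$ be a random matrix with $\mathbb E\|E\|_F^2/NM=o(n^{1-\alpha})$. Then the $n$th eigenvalue of $(\Phi+E)^\top(\Phi+E)/NM$ resolves dimension $n$.*

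*Proof.* Fix $\gamma$, a small $\eta>0$ and an integer $J\ge2$. Write

$$(\Phi+E)/\sqrt{NM}=U\Lambda^{1/2}V^\top+E'.$$

Here $U$ and $V$ contain the first $Jn$ sampled eigenfunctions (all of them, if there are fewer), divided by $\sqrt N$ and $\sqrt M$.

Eventually $\mathbb E\|E'\|_F^2\le C(Jn)^{1-\alpha}$. Removing the top $\lfloor\gamma n/3\rfloor$ singular components of $E'$ leaves a matrix of squared norm at most $3\|E'\|_F^2/\gamma n$. By Markov's inequality, this is at most $\eta^2n^{-\alpha}$ except with probability $CJ^{1-\alpha}/\gamma\eta^2$.

The fourth-moment condition gives $\mathbb E\|U^\top U-I\|_F^2\le B(Jn)^2/N=o(n)$. So with probability tending to 1, at most $\gamma n/3$ singular values of $U$ lie outside $[1-\eta,1+\eta]$. Replace these by 1, and do the same for $V$.

We have changed $(\Phi+E)/\sqrt{NM}$ by a matrix of rank at most $\gamma n$ and a matrix of norm at most $\eta n^{-\alpha/2}$. For $a\le Jn$, the $a$th singular value of the result lies between $(1-\eta)^2\sqrt{\lambda_a}$ and $(1+\eta)^2\sqrt{\lambda_a}$. Weyl's inequalities now give the required bounds when $\eta$ is small enough. Since $J$ is arbitrary, the failure probability tends to zero. ∎

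Let $R$ be even, and let $F_1,F_2$ be the $N\times M$ averages of the two halves of the repeats. The cvPCA estimate is $\hat\lambda_n=\hat u^\top F_1F_2^\top\hat u/NM$, where $\hat u$ is the $n$th left singular vector of $F_1$.

**Theorem 1.** *cvPCA resolves dimension $n$ whenever the ratio of $n$ to (2) tends to zero. In particular, with $M=\lfloor n_*/2\rfloor$ and $R=2\lfloor T/2M\rfloor$, it resolves every $n=o(n_*)$.*

*Proof.* If $\hat v$ is the corresponding right singular vector, then also $\hat\lambda_n=\hat v^\top F_1^\top F_2\hat v/NM$. The estimate is thus invariant under transposition, and we may assume $M\le N$.

Write $F_r=\Phi+E_r$, where $E_r$ has entries of variance $\varepsilon=2\sigma^2/R$. Put $\kappa=\varepsilon/\sqrt{NM}$, which is $o(n^{-\alpha})$. For unit $x\in\mathbb R^M$, define

$$q(x)=\frac{|\Phi x|^2}{NM},\qquad q_1(x)=\frac{|F_1x|^2-N\varepsilon}{NM},\qquad q_2(x)=\frac{F_1x\cdot F_2x}{NM}.$$

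By (G1), the following hold with probability tending to 1. The matrices $E_1^\top E_1-N\varepsilon I$ and $E_1^\top E_2$ have norm at most $C\varepsilon\sqrt{NM}$. The projection of each $E_r$ onto the column space of $\Phi$ has norm at most $C\sqrt{\varepsilon M}$. Therefore, for $r=1,2$, all unit $x$ and any $\eta\in(0,1/2)$,

$$|q_r(x)-q(x)|\le C\sqrt{\kappa q(x)}+C\kappa\le\eta q(x)+C\kappa/\eta .$$

Let $s_n$ be the $n$th eigenvalue of the form $q$. Since $q_1(\hat v)$ is the $n$th eigenvalue of $q_1$, the minimax principle gives $q_1(\hat v)=(1+O(\eta))s_n+O(\kappa/\eta)$. The displayed inequality transfers this estimate to $q(\hat v)$, and then to $q_2(\hat v)=\hat\lambda_n$. As $\eta$ is arbitrary, Lemma 1 with $E=0$ proves the first claim.

For the stated schedule, $R\ge T/2M$, so $R^2NM/\sigma^4\ge n_*^{2\alpha}/2$. ∎

## 2. Hiding the tail of an eigenspectrum

### 2.1 Outline and notation

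We join the power law to an alternative spectrum by a path along which the first $L$ power sums are constant. The change in the distribution of the data can then be expressed through a product of $L+1$ independent random matrices, which we call scores. We construct these scores so that they stay small however the repeats are allocated. For rarely repeated stimuli they are built from the trial noise. For heavily repeated stimuli they are built from the randomness of other components of the signal.

Moment matching is a standard source of lower bounds [14, 8, 9]. Paths between moment-matched spectra are used in refs. [10, 15], the latter for adaptive quantum measurements. Our integrations by parts are of Stein–Haff type [16].

For large $x$, write $\langle x\rangle=\lceil x\rceil\lceil\log x\rceil^{70}$. Given a scale $n_0\to\infty$, set

$$\nu=\lceil n_0\rceil,\quad L=\lceil\log n_0\rceil,\quad b=\nu L^{45},\quad K=(L+1)b,\quad m=\nu L^{60},\quad n=\nu L^{70}=\langle n_0\rangle .$$

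We assume throughout that $n_0$ is large. Call $(\mu_a)_{a>n}$ an *admissible tail* if $0\le\mu_a\le n^{-\alpha}$ and $\sum_{a>n}\mu_a=\sum_{a>n}a^{-\alpha}$. One example is the *flat tail*, which shares this sum equally among the next $\lceil n/(\alpha-1)\rceil$ indices and is zero thereafter.

### 2.2 A path with constant power sums

**Lemma 2.** *For every admissible tail there are continuously differentiable functions $\lambda_a(t)$ on $[0,1]$, with $\lambda_a(0)=a^{-\alpha}$, such that:*

*(a) $\lambda_a$ is constant for $a\le m$; $|a^\alpha\lambda_a(t)-1|\le1/L$ for $m<a\le n$; and $\lambda_a(t)=(1-t)a^{-\alpha}+t\mu_a$ for $a>n$.*

*(b) $\lambda_a(t)\le m^{-\alpha}$ for $a>m$, and $\sum_a|\dot\lambda_a(t)|\le C$.*

*(c) $\sum_a\dot\lambda_a(t)\,q(\lambda_a(t))=0$ for every polynomial $q$ of degree less than $L$.*

*Proof.* Work with $x_a=m^\alpha\lambda_a$. The Chebyshev nodes $\xi_i=\sin^2((2i-1)\pi/4L)$, $1\le i\le L$, are at least $1/4L^2$ from each other and from 0 and 1. For polynomials of degree less than $L$ on $[0,1]$, the bound on the Lebesgue constant and Markov's derivative inequality [17] give

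$$\|q\|_\infty\le L\max_i|q(\xi_i)|,\qquad\|q'\|_\infty\le2L^2\|q\|_\infty .$$

Put $\delta=1/8L^3$. For any nodes with $|y_i-\xi_i|\le\delta$, it follows that $\|q\|_\infty\le2L\max_i|q(y_i)|$. The Lagrange basis polynomials $\ell_i$ of such nodes therefore satisfy $\|\ell_i'\|_\infty\le4L^3$.

The initial values $(m/a)^\alpha$, $a\ge m$, have gaps at most $\alpha/m$. At least $h=\lfloor\delta m/\alpha\rfloor$ of them thus lie within $\delta/2$ of each $\xi_i$. These values lie in $(1/8L^2,1)$, so their indices lie in $(m,n]$. Form $h$ disjoint tuples $(y_1,\dots,y_L)$ from them, with $y_i$ near $\xi_i$.

Let the tail $a>n$ move as in (a). Hold all other values fixed, except that each tuple follows

$$\dot y_i=-\frac1h\sum_{a>n}\dot x_a\,\ell_i(x_a(t)),$$

where $\ell_i$ is computed from the current position of that tuple. Lagrange interpolation gives (c).

Because $\sum_{a>n}\dot x_a=0$, we may replace $\ell_i(x_a)$ by $\ell_i(x_a)-\ell_i(0)$. While the tuple stays within $\delta$ of the Chebyshev nodes,

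$$|\dot y_i|\le\frac{4L^3}{h}\Big(\frac mn\Big)^{\alpha}\,\frac{2m^\alpha n^{1-\alpha}}{\alpha-1}\le CL^6\Big(\frac mn\Big)^{2\alpha-1}\le CL^{-4}<\frac\delta2 .$$

The solution therefore exists on $[0,1]$, and each $y_i$ moves by less than $\delta/2$. This gives (a) and (b). ∎

### 2.3 Comparing the ends of the path

Let $\mathbf u_a\in\mathbb R^N$ and $\mathbf v_a\in\mathbb R^D$ be independent standard Gaussian vectors. For a real $N\times D$ matrix $\Theta$, write $S=\Theta^\top\Theta$. A *score* for a random $N\times D$ matrix $W$ is an integrable random $D\times D$ matrix $Q$, on the same probability space, such that

$$\mathbb E\big[Q\,e^{\mathrm i\langle\Theta,W\rangle}\big]=S\;\mathbb E\,e^{\mathrm i\langle\Theta,W\rangle}\quad\text{for all }\Theta .$$

This condition is entrywise, and $Q$ need not be a function of $W$. Entries of different scores can therefore be combined.

**Lemma 3.** *Let $Y_t=\sum_{a>m}\sqrt{\lambda_a(t)}\,\mathbf u_a\mathbf v_a^\top+W_0+\dots+W_L+W'$. Suppose that $Q_l$ is a score for $W_l$, and that the pairs $(W_l,Q_l)$, the matrix $W'$ and the vectors with $a>m$ are all independent. Then for bounded measurable $f$,*

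$$\mathbb Ef(Y_1)-\mathbb Ef(Y_0)=-\frac12\int_0^1\sum_{a>m}\dot\lambda_a(-\lambda_a)^L\;\mathbb E\big[f(Y_t)\,\mathbf v_a^\top Q_0\cdots Q_L\mathbf v_a\big]\,dt. \tag{3}$$

*Proof.* Gaussian integration gives

$$\mathbb E\,e^{\mathrm i\sqrt\lambda\,\mathbf u^\top\Theta\mathbf v}=\det(I+\lambda S)^{-1/2},\qquad \mathbb E\big[\mathbf v\mathbf v^\top e^{\mathrm i\sqrt\lambda\,\mathbf u^\top\Theta\mathbf v}\big]=\frac{(I+\lambda S)^{-1}}{\det(I+\lambda S)^{1/2}} .$$

By the first formula, the characteristic function of $Y_t$ has logarithmic derivative

$$-\frac12\sum_{a>m}\dot\lambda_a\operatorname{tr}\big[S(I+\lambda_aS)^{-1}\big]=-\frac12\sum_{a>m}\dot\lambda_a(-\lambda_a)^L\operatorname{tr}\big[S^{L+1}(I+\lambda_aS)^{-1}\big].$$

The equality uses $(1+y)^{-1}=\sum_{j<L}(-y)^j+(-y)^L(1+y)^{-1}$ and Lemma 2(c).

Now take $f=e^{\mathrm i\langle\Theta,\cdot\rangle}$ on the right of (3). By independence, each $Q_l$ contributes a factor $S$, and $\mathbf v_a\mathbf v_a^\top$ contributes $(I+\lambda_aS)^{-1}$. So (3) holds for these $f$. By Lemma 2(b), both sides of (3) integrate $f$ against finite signed measures. These measures have the same Fourier transform, and so are equal. ∎

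In each application we will bound the expectations in (3) by $D\omega^{L+1}$, for some $\omega$. By Lemma 2(b), the total variation distance between the data at $t=0$ and $t=1$ is then at most

$$CD\omega\,(m^{-\alpha}\omega)^L. \tag{4}$$

This tends to zero if $\log D\le CL$ and $m^{-\alpha}\omega\to0$.

### 2.4 Two sources of scores

Divide the indices $K<a\le2K$ into $L+1$ blocks of size $b$. Since $2K\le m$, their eigenvalues do not move. Each $W_l$ will consist of one block and an equal share of the noise:

$$W=UA^\top+Z\operatorname{diag}(\sqrt{\varepsilon_j}),\qquad A=V\Lambda^{1/2}.$$

Here $U$, $V$ and $Z$ are independent standard Gaussian matrices of sizes $N\times b$, $D\times b$ and $N\times D$. The diagonal matrix $\Lambda$ has entries in $[(2K)^{-\alpha},K^{-\alpha}]$. The conditional characteristic function $g(A)=\mathbb E[e^{\mathrm i\langle\Theta,W\rangle}\mid A]$ is proportional to $\exp(-\operatorname{tr}(A^\top SA)/2)$.

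The first source is the noise. Let $z_j$ be the columns of $Z$. Set $\Xi_{ij}=(N\delta_{ij}-z_i\cdot z_j)/\sqrt{\varepsilon_i\varepsilon_j}$ if $\varepsilon_i\varepsilon_j>0$, and $\Xi_{ij}=0$ otherwise. Integrating over $Z$ gives

$$\mathbb E\big[\Xi_{ij}\,e^{\mathrm i\langle\Theta,W\rangle}\mid A\big]=S_{ij}\,g(A)\qquad\text{if }\varepsilon_i\varepsilon_j>0. \tag{5}$$

The second source is $A$. Since $\nabla g=-SAg$, Gaussian integration by parts gives, for a $D\times b$ matrix field $\Psi(A)$,

$$\mathbb E\big[\langle\Psi,SA\rangle\,g\big]=\mathbb E\big[(\operatorname{div}\Psi-\langle\Psi,A\Lambda^{-1}\rangle)\,g\big]. \tag{6}$$

### 2.5 Columns observed without noise

Let $X_t=\sum_{a>K}\sqrt{\lambda_a(t)}\,\mathbf u_a\mathbf v_a^\top$. The next lemma lets an observer measure any small set of its columns exactly.

**Lemma 4.** *Let $3\le k\le D$ and $k\log D\le b/2$. An observer sees $X_t$ plus independent Gaussian noise of variance $\varepsilon$, and then sees $k$ adaptively chosen columns of $X_t$ exactly. The total variation distance between $t=0$ and $t=1$ is at most (4), with*

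$$\omega=CK^\alpha\sqrt{1+D/b}+CL\,(1+D/b)\,\frac{\sqrt{ND}+D}{\varepsilon}. \tag{7}$$

*Proof.* We construct a score for every possible set of exact columns, bound all these scores at once, and then sum over the observer's choices.

*Construction.* Fix a set $H$ of $k$ columns. Take $\varepsilon_j=0$ for $j\in H$, and $\varepsilon_j=\varepsilon/(L+1)$ otherwise. Let $A_H$ consist of the rows of $A$ in $H$. Let $P$ be the $b\times D$ matrix equal to $A_H^\dagger$ on the columns in $H$ and zero elsewhere, and put $\Pi=AP$. Then

$$S=S\Pi+\Pi^\top S-\Pi^\top S\Pi+(I-\Pi)^\top S(I-\Pi).$$

The rows of $I-\Pi$ in $H$ vanish, so the last term involves only entries of $S$ covered by (5).

For the other terms we use (6). Put $G=A_HA_H^\top$, and let $x_a$ be the $a$th column of $A_H$. For $i,j\in H$, differentiating $A_H^\dagger=A_H^\top G^{-1}$ gives

$$\frac{\partial P_{aj}}{\partial A_{ia}}=(1-x_a^\top G^{-1}x_a)(G^{-1})_{ij}-(G^{-1}x_a)_i(G^{-1}x_a)_j .$$

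Summing over $a$ shows that the field $\Psi=e_i(Pe_j)^\top$ has divergence $(b-k-1)(P^\top P)_{ij}$. This also holds if $i$ or $j$ is outside $H$, since both sides then vanish.

The field $\Psi=(\Pi e_i)(Pe_j)^\top$ receives the same contribution to its divergence from the rows in $H$. Each of the other $D-k$ rows adds $(P^\top P)_{ij}$, because $P$ does not depend on those rows.

For these two fields, $\langle\Psi,SA\rangle$ equals $(S\Pi)_{ij}$ and $(\Pi^\top S\Pi)_{ij}$. Hence $\mathbb E[S\Pi g]=\mathbb E[\Upsilon g]$ and $\mathbb E[\Pi^\top S\Pi g]=\mathbb E[\Upsilon'g]$, where

$$\Upsilon=(b-k-1)P^\top P-A\Lambda^{-1}P,$$

$$\Upsilon'=P^\top\big[(D+b-2k-1)I-\Lambda^{1/2}V^\top V\Lambda^{-1/2}\big]P .$$

The integration by parts is valid although $P$ is singular where $A_H$ loses rank. That set has codimension at least two, so almost every coordinate line avoids it, and the fields and their derivatives are integrable by (G3). We obtain the score

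$$Q_H=\Upsilon+\Upsilon^\top-\Upsilon'+(I-\Pi)^\top\Xi\,(I-\Pi).$$

*Uniform bound.* There are at most $D^k\le e^{b/2}$ sets $H$, and $k\le b/2$. By (G3), for $y\ge1$,

$$\mathbb P\Big(\max_H\|V_H^\dagger\|\ge2ey/\sqrt b\Big)\le(e/y)^{b/2}.$$

Thus $\max_H\|P\|\le CK^{\alpha/2}/\sqrt b$ in $L^4$. By (G1), $\|A\|\le CK^{-\alpha/2}\sqrt{D+b}$ in $L^4$, and $\|V^\top V-DI\|\le C(\sqrt{Db}+b)$ in $L^2$. The matrix $\Lambda$ has bounded condition number. The Cauchy–Schwarz inequality now gives

$$\mathbb E\max_H\big(\|\Upsilon\|+\|\Upsilon'\|\big)\le CK^\alpha\sqrt{1+D/b},\qquad\mathbb E\max_H\|I-\Pi\|^2\le C(1+D/b).$$

For every $H$ we also have $\|\Xi\|\le(L+1)\|Z^\top Z-NI\|/\varepsilon$, and this bound is independent of $A$. So $\mathbb E\max_H\|Q_H\|\le\omega$.

*Adaptive choice.* Fix a test. Let $\mathcal A_H$ be the event that the observer chooses the set $H$ and the test accepts. Condition on the observer's internal randomness and on the noise in the columns $H$, neither of which enters the blocks or scores built for $H$. Then $\mathcal A_H$ is determined by the exact columns in $H$ and the noisy columns outside $H$: we run the observer, and stop if it requests a column outside $H$.

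These columns form a matrix $Y_t$ as in Lemma 3, with $W'$ containing the components $2K<a\le m$. Apply (3), remove the conditioning, and sum over $H$. The events $\mathcal A_H$ are disjoint, so

$$\sum_H\Big|\mathbb E\big[1_{\mathcal A_H}\,\mathbf v_a^\top Q_{0,H}\cdots Q_{L,H}\,\mathbf v_a\big]\Big|\le\mathbb E\Big[|\mathbf v_a|^2\prod_{l=0}^L\max_H\|Q_{l,H}\|\Big]\le D\omega^{L+1}.$$

The last step uses the independence of the blocks and of $\mathbf v_a$. ∎

**Corollary 4.1.** *If $N\le\nu$ or $D\le\nu$, the total variation distance between $X_0$ and $X_1$ tends to zero.*

*Proof.* By transposing and adding columns if necessary, assume $D=\nu$. Apply Lemma 4 with $k=D$, and let $\varepsilon\to\infty$. Then $m^{-\alpha}\omega\le C(K/m)^\alpha\to0$. ∎

## 3. Limits on all experiments

### 3.1 Fixed schedules

**Theorem 2.** *Let $n=\langle n_*\rangle$, and let $(\mu_a)_{a>n}$ be an admissible tail. There is a spectrum with $\lambda'_a=\mu_a$ for $a>n$ and $|a^\alpha\lambda'_a-1|\le1/\log n_*$ for $a\le n$ that has the following property. Uniformly over fixed schedules, the data from the Gaussian codes with eigenvalues $(a^{-\alpha})$ and $(\lambda'_a)$ are at total variation distance $o(1)$.*

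*For schedules with all $R_j\le2$, the same holds with $(NT/\sigma^4)^{1/(2\alpha)}$ in place of $n_*$.*

*Proof.* Take $n_0=n_*$, $\lambda'=\lambda(1)$ and $D=M$. The components $a\le K$ and the noise are independent additions that do not depend on $t$. If $n_*=N$ or $n_*=T$, Corollary 4.1 therefore proves the claim.

Otherwise $NT^2/\sigma^4=n_*^{2\alpha+1}$, and in particular $\log M\le CL$. The trial averages are sufficient statistics. They have the form of Lemma 3, with

$$1/\varepsilon_j=\rho_j:=(L+1)R_j/\sigma^2 .$$

Order the stimuli so that $R_1\ge R_2\ge\cdots$, and put $r=(L+1)T/\sigma^2$. Then $\sum_j\rho_j\le r$ and $\rho_j\le r/j$. Also $Nr^2/b\le(L+1)^2b^{2\alpha}\le K^{2\alpha}$.

By (5), $\Xi$ is a score, with $\mathbb E\,\Xi_{ij}^2\le2N\rho_i\rho_j$. To obtain a second score, let $\tau=\operatorname{tr}\Lambda$ and $\Delta=AA^\top-\tau I$. Equation (6) with $\Psi=e_je_i^\top A$ gives $\mathbb E[(\tau I+\Delta)Sg]=\mathbb E[(bI-VV^\top)g]$. Together with (5), this shows that

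$$Q'=(bI-VV^\top-\Delta\Xi)/\tau$$

is a score. The entries in a column of $\Xi$ are centred, uncorrelated and independent of $\Delta$. Moreover $\mathbb E\Delta_{il}^2\le2\operatorname{tr}\Lambda^2\le C\tau^2/b$. Hence

$$\mathbb E\,(Q'_{ij})^2\le CK^{2\alpha}/b+CNr\rho_j/b .$$

For $i\le j$, define $Q_{ij}=Q_{ji}$ to be $Q'_{ij}$ if $ij\le b^2$, and $\Xi_{ij}$ otherwise. Since $S$ is symmetric, $Q$ is a score. In the first case, both $1/b$ and $1/j$ are at most $1/\sqrt{ij}$. In the second, $\rho_i\rho_j\le r^2/(b\sqrt{ij})$. In both cases,

$$\mathbb E\,Q_{ij}^2\le\mathcal M_{ij}:=CK^{2\alpha}/\sqrt{ij},\qquad\|\mathcal M\|\le CLK^{2\alpha}.$$

For a diagonal sign matrix $\Omega$, the substitution $(V,Z)\mapsto(\Omega V,Z\Omega)$ shows that $\Omega Q\Omega$ has the same law as $Q$. Suppose $x$ is independent of $Q$ and $\mathbb Exx^\top=\operatorname{diag}(w)$. It follows that $\mathbb E\,Qxx^\top Q^\top$ is diagonal, with entries at most those of $\mathcal Mw$. Iterating over the blocks gives

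$$\mathbb E|Q_0\cdots Q_L\mathbf v_a|^2\le\mathbf 1^\top\mathcal M^{L+1}\mathbf 1\le D\|\mathcal M\|^{L+1}.$$

By the Cauchy–Schwarz inequality, (4) holds with $\omega=\|\mathcal M\|^{1/2}$. Finally, $m^{-\alpha}\omega\le CL^{1/2-14\alpha}\to0$.

For two repeats, take $n_0=(NT/\sigma^4)^{1/(2\alpha)}$, $Q=\Xi$ and $\mathcal M_{ij}=2N\rho_i\rho_j$. Then $\|\mathcal M\|\le CL^2n_0^{2\alpha}$ and $\log M\le CL$, and the same argument applies. ∎

### 3.2 Closed-loop experiments on smooth codes

Stimuli now lie on the torus $\mathbb R^d/\mathbb Z^d$, and the eigenspectrum is defined by the uniform distribution.

**Theorem 3.** *Let $n=\langle n_*\rangle$. There are two nonempty families $\mathcal C_0,\mathcal C_1$ of regular codes on the torus, depending on $N$ and $T$, with the following properties.*

*(i) Every code is infinitely differentiable in $s$. If $\alpha>1+2/d$, then $\mathbb E_{c,s}|\nabla_s\phi|^2\le C$.*

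*(ii) Codes in $\mathcal C_0$ have $\lambda_a=(1+o(1))a^{-\alpha}$, uniformly for $a\le n\log n_*$. Codes in $\mathcal C_1$ satisfy this for $a\le n$, and have planar dimension at most $\alpha n/(\alpha-1)+1$.*

*(iii) For every closed-loop experiment and every test between the families, the two worst-case error probabilities sum to at least $1-o(1)$.*

*Consequently, no closed-loop experiment resolves dimension $\lceil2\alpha n/(\alpha-1)\rceil$.*

*Proof.* Take $n_0=n_*$, and use the path that ends in the flat tail.

*Construction.* Divide the torus into cubes of side $1/2J$. The reflection $s\mapsto-s$ groups them into $D=(2J)^d/2$ pairs. Choose the least $J$ for which $D\ge nL^2$.

Fix a smooth function compactly supported inside the unit cube, bounded by 2 in absolute value and with mean square 1. Place a rescaled copy in one cube of pair $j$, and extend it to an odd function $\psi_j$. The functions $\sqrt D\psi_j$ are orthonormal and have disjoint supports, and $|\nabla\psi_j|\le CD^{1/d}$.

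Let $w_1,w_2,\dots$ be the distinct nonconstant functions $\sqrt2\cos(2\pi\zeta\cdot s)$, $\zeta\in\mathbb Z^d$, in order of increasing $|\zeta|$. They satisfy $|\nabla w_a|\le Ca^{1/d}$. Being even, they are orthogonal to every $\psi_j$. For $t=0,1$ define

$$\phi_t(c,s)=\sum_{a\le K}a^{-\alpha/2}u_a(c)\,w_a(s)+\sum_{a>K}\sqrt{\lambda_a(t)}\,u_a(c)\sum_{j=1}^D(\mathbf v_a)_j\,\psi_j(s), \tag{8}$$

where the loadings $u_a(c)$ of a random cell are independent standard Gaussians. The vectors $\mathbf v_a$ are drawn once and determine the code. The code is smooth and has planar dimension at most $K+D\le2D$.

We will show that, with probability tending to 1, the code is regular and satisfies (i) and (ii). We take $\mathcal C_t$ to be the set of these outcomes.

*Eigenvalues.* For $j\ge K$ let $\Gamma_j=D^{-1}\sum_{a>j}\lambda_a(t)\mathbf v_a\mathbf v_a^\top$. The eigenvalues of the code are $a^{-\alpha}$ for $a\le K$, together with those of $\Gamma_K$. Both ends of the path satisfy $\lambda_a(t)\le Ca^{-\alpha}$. By (G2) and a union bound, with probability tending to 1,

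$$\|\Gamma_j\|\le Cj^{-\alpha}\qquad\text{for all }K\le j\le2D. \tag{9}$$

Since $\Gamma_K-\Gamma_j$ has rank at most $j-K$, the $a$th eigenvalue of the code is at most $Ca^{-\alpha}$, and $\operatorname{tr}\Gamma_K\le CK^{1-\alpha}$. These constants depend only on $\alpha$.

Now take $j=\lfloor nL^{3/2}\rfloor=o(D)$. By (G1), the stimulus functions in the first $j$ terms of (8) have Gram matrix $I+o(1)$ in operator norm. By (9), the remaining terms change each singular value by at most $Cj^{-\alpha/2}=o((nL)^{-\alpha/2})$. Together with Lemma 2(a) and the length of the flat tail, this proves (ii).

*Gradients.* We have

$$\mathbb E_{c,s}|\nabla_s\phi_t|^2\le C\sum_{a\le K}a^{2/d-\alpha}+CD^{2/d}\operatorname{tr}\Gamma_K .$$

The ratio $D/K$ is at most a power of $L$, so this is bounded when $\alpha>1+2/d$. This proves (i).

*Fourth moments.* The cell eigenfunctions are standard Gaussian, and the cosines are bounded. The other stimulus eigenfunctions are $\sqrt D\sum_jo_j\psi_j$, where $o$ is a unit eigenvector of $\Gamma_K$. Their fourth moments are at most $4D\|o\|_4^4$.

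The law of $\Gamma_K$ is rotation invariant, so each $o$ can be taken uniform on the sphere. The function $\|o\|_4$ is 1-Lipschitz and has mean at most $(3/D)^{1/4}$. By concentration on the sphere [18], it exceeds its mean by $y$ with probability at most $2e^{-Dy^2/C}$. With probability tending to 1, all $D$ eigenvectors thus satisfy $\|o\|_4\le2D^{-1/4}$, and the fourth moments are at most 64. The code is therefore regular.

*Reduction to Lemma 4.* Average over the vectors $\mathbf v_a$. The first sum in (8) is independent of the second and of $t$, so the observer can simulate it. For $s$ in pair $j$, the second sum gives $\psi_j(s)$ times column $j$ of $X_t$. Since $|\psi_j|\le2$, a trial at $s$ can be simulated from a reading of that column with noise variance $\sigma^2/4$, by scaling it and adding noise.

Set $k=\nu L^{43}$, so that $k\log D\le b/2$, and set $\varepsilon=\sigma^2k/4T$. Each noisy column of Lemma 4 is then at least as accurate as the mean of $\lfloor T/k\rfloor$ readings. Because the mean is sufficient, it can be used to simulate that many readings. Fewer than $k$ columns are read more often. When a column exceeds its allowance, the observer requests it exactly and simulates all its later readings. Thus the observer of Lemma 4 can simulate every closed-loop experiment.

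*Conclusion.* If $n_*=N$, Corollary 4.1 applies. In the other cases we use (7). Its first term, multiplied by $m^{-\alpha}$, is at most $CL^{27/2-14\alpha}\to0$.

If $n_*=T$, then $T<k$ and the noisy matrix is never used. We may then let $\varepsilon\to\infty$, which removes the second term.

Otherwise $T\sqrt N/\sigma^2=n_*^{\alpha+1/2}$. As $N,D\ge n_*$, we have $\sqrt{ND}+D\le2D\sqrt{N/n_*}$. The second term of (7) is then at most

$$CL\,\frac Db\,\frac Dk\,n_*^\alpha\le CL^{57}n_*^\alpha=o(m^\alpha). \tag{10}$$

In every case the two averaged laws of the data are at distance $o(1)$. Conditioning on $\phi_t\in\mathcal C_t$ changes each by $o(1)$. Worst-case errors are at least average errors, which proves (iii).

Finally, let $n'=\lceil2\alpha n/(\alpha-1)\rceil$ and take $\gamma$ small. With probability tending to 1, an estimate resolving $n'$ would be at most $\gamma(n')^{-\alpha}$ on $\mathcal C_1$ and at least $(n')^{-\alpha}/2$ on $\mathcal C_0$. This contradicts (iii). ∎

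### 3.3 Correlated noise

We now assume only that, given the cells and stimuli, the noise is centred, independent between trials, and of variance at most $\sigma^2$ in each cell. Resolving a dimension must hold uniformly over such noise.

**Theorem 4.** *Under this noise model, PCA of trial averages with $M=\lfloor n_c\rfloor$ and $R=\lfloor T/M\rfloor$ resolves every $n=o(n_c)$. Conversely, Theorem 3 holds with $n_c$ in place of $n_*$, for a Gaussian noise distribution that is the same in both families.*

*Proof.* The averaged noise satisfies $\mathbb E\|E\|_F^2/NM\le\sigma^2/R\le2n_c^{1-\alpha}=o(n^{1-\alpha})$. Lemma 1 gives the first claim.

If $n_c=N$, then $n_*=N$ for large $T$, and Theorem 3 applies unchanged. Otherwise take $n_0=n_c=(T/\sigma^2)^{1/\alpha}$. Give each cell one of $D$ equally likely types, independently of its loadings for $a\le K$. Cells of the same type share the same $\mathcal N(0,\sigma^2)$ noise, which is independent between types. For $a>K$, let $u_a(c)$ in (8) be the entry of a Gaussian vector $\mathbf u_a\in\mathbb R^D$ indexed by the type of $c$. These vectors are drawn once, as part of the code.

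Any experiment can now be simulated from readings of a $D\times D$ matrix $X_t$, however many cells are recorded. In (7), $\sqrt{ND}+D$ becomes $2D$. Since $T/\sigma^2=n_c^\alpha$, the bound (10) holds with $n_c$, and the two averaged laws are again at distance $o(1)$.

It remains to check the codes. The second sum in (8) now has the singular values of $X_t/D$, and is orthogonal to the first on both the cell and stimulus sides. Applying (G2) conditionally on the $\mathbf v_a$ shows that its terms with $a>j$ have total norm at most $3\|\Gamma_j\|^{1/2}$, for all $K\le j\le2D$. For $j=o(D)$, the first $j$ cell functions have Gram matrix $I+o(1)$, by (G1). Both statements hold with probability tending to 1, so the eigenvalue and gradient estimates follow as before. The law of $X_t$ is invariant under rotations on both sides, so the fourth-moment argument now applies to its left and right singular vectors. ∎
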